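# A Sharp Threshold for Replacing Implicit FTRL Updates with Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradients per round are needed to recover the regret guarantee of implicit Follow-The-Regularized-Leader (FTRL). Fix the regularizer $\frac\lambda2\|x\|^2$, and consider the sequences of $L$-smooth convex losses on which that guarantee is a constant. With $k$ sequential batches of gradient queries per round, the minimax regret on these sequences is $\Theta(1)$ if $L/\lambda<\tau_k$, $\Theta(T^{1/3})$ if $L/\lambda=\tau_k$, and $\Theta(\sqrt T)$ if $L/\lambda>\tau_k$. The threshold is explicit, with $\tau_1=2$, $\tau_2=3+\sqrt5$, and $\tau_k\sim k^2/2$. Our bounds match throughout the transition, and the lower bound holds for all randomized algorithms. Below the threshold, constant regret is attained by a generalized implicit FTRL update that uses $k$ gradients.

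## 1. Introduction

In online convex optimization, a learner chooses $x_t\in\mathbb R^d$ in each round $t$ and is then charged $\ell_t(x_t)$ for a convex loss $\ell_t$. Its performance against a comparator $u$ is measured by
$$\mathrm{Regret}_T(u)\triangleq\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u)\big).$$

Linearized algorithms use one gradient of each loss, while implicit algorithms solve an optimization problem involving the loss itself. With the regularizer $\frac\lambda2\|x\|^2$, implicit FTRL plays
$$p_1=0,\qquad p_{t+1}=\operatorname*{argmin}_x\ \ell_t(x)+\tfrac\lambda2\|x-p_t\|^2 .$$
By Lemma 4.1 of Chen and Orabona (2023), its regret is at most $\frac\lambda2\|u\|^2+\Gamma_T$, where
$$\Gamma_T\triangleq\sum_{t=1}^T\Big(\ell_t(p_t)-\ell_t(p_{t+1})-\tfrac\lambda2\|p_{t+1}-p_t\|^2\Big).$$
Their temporal variability bounds follow from this inequality. Note that $\Gamma_T$ depends only on $\lambda$ and the losses.

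Implicit steps can be expensive, so Chen and Orabona develop a framework for cheaper substitutes. It includes a two-gradient update for $L$-smooth losses with $L\le\lambda$, and they propose the design of further cheap updates as future work. The framework certifies that an update is at least as good as linearization at the current point. It leaves open whether a cheap update can recover the guarantee of the implicit algorithm.

In this paper, we answer this question for every number of gradients. Define
$$\alpha_0=0,\qquad \alpha_i=1+\sqrt{1+\alpha_{i-1}^2},\qquad \tau_i=\tfrac12\alpha_i^2=\alpha_1+\dots+\alpha_i .$$
We show that *$k$ gradients per round recover the implicit guarantee, up to a factor independent of $T$, if and only if $L<\tau_k\lambda$*. Above this threshold, every such algorithm suffers regret of order $\sqrt T$ on some smooth Lipschitz sequence where implicit FTRL has constant regret. Table 1 summarizes the rates.

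**Table 1.** Regret against bounded comparators on sequences with $\Gamma_T=O(1)$.

| Access to each loss | $L/\lambda<\tau_k$ | $L/\lambda=\tau_k$ | $L/\lambda>\tau_k$ |
|---|---|---|---|
| One implicit step (Chen and Orabona, 2023) | $O(1)$ | $O(1)$ | $O(1)$ |
| $k$ batches of gradients, minimax [this work] | $\Theta(1)$ | $\Theta(T^{1/3})$ | $\Theta(\sqrt T)$ |

**Related Work.** Implicit online updates were studied by Kivinen and Warmuth (1997), Kulis and Bartlett (2010), and McMahan (2010). In our setting, implicit FTRL coincides with implicit mirror descent, for which the bound in terms of $\Gamma_T$ is due to Campolongo and Orabona (2020). They also point out that gradient methods cannot guarantee constant regret on a fixed nonsmooth loss. This is the closest earlier separation that we know. It does not extend to smooth losses, since gradient descent has constant regret on a fixed smooth loss. Work on inexact updates, such as Saha et al. (2012) and Dixit et al. (2019), bounds the regret in terms of the errors made in each step.

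The sequence $\alpha_i$ and the inner loop of our update come from the optimized gradient method (Drori and Teboulle, 2014; Kim and Fessler, 2016). Our inequality (4) is a primal-dual form of its analysis; see Grimmer and Wang (2026) on such certificates. Lemma 6.1 adapts the coefficients of Drori's (2017) offline lower bound. We also borrow smoothed maxima and randomly hidden directions from Nemirovski (1994), Guzmán and Nemirovski (2015), and Diakonikolas and Guzmán (2020). The new part of our lower bound couples the hard functions across rounds through the implicit iterates.

Step-size limits for explicit $k$-stage methods are classical in numerical analysis. Chebyshev methods are stable on quadratics up to step $2k^2/L$ (see Eftekhari et al., 2021), and Sanz-Serna and Zygalakis (2020) study contractivity on convex functions. These results concern particular schemes applied to a fixed function.

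## 2. Definitions and Basic Tools

Norms are Euclidean, the feasible set is $\mathbb R^d$, and $f^\star$ is the Fenchel conjugate of $f$. We fix $k\ge1$ and write $\tau=\tau_k$. The symbols $O_k,\Omega_k,\Theta_k$ hide positive constants that depend only on $k$.

A convex $L$-smooth function satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\ell(a)\ge\ell(b)+\langle\nabla\ell(b),a-b\rangle+\tfrac1{2L}\|\nabla\ell(a)-\nabla\ell(b)\|^2. \tag{1}$$
The implicit iterates are characterized by $p_{t+1}=p_t-s_t/\lambda$ with $s_t=\nabla\ell_t(p_{t+1})$. Hence, convexity gives
$$\sum_{t=1}^T\|s_t\|^2\le2\lambda\Gamma_T. \tag{2}$$

We use the following case of generalized implicit FTRL.

**Theorem 2.1** (Chen and Orabona, 2023, Theorem 3.1). *Let $\lambda'>0$, $x_1=0$, $x_{t+1}=x_t-z_t/\lambda'$, and $g_t=\nabla\ell_t(x_t)$. Define $H_t(z)=\frac1{2\lambda'}\|\lambda'x_t-z\|^2+\ell_t^\star(z)$. If $H_t(z_t)\le H_t(g_t)$ for all $t$, then, for all $u$,*
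$$\mathrm{Regret}_T(u)\le\frac{\lambda'}2\|u\|^2+\frac1{2\lambda'}\sum_{t=1}^T\|g_t\|^2 .$$

For a convex $G$-Lipschitz function $\phi$, the *Moreau envelope* is $\mathcal M\phi(x)=\min_y\phi(y)+\frac12\|x-y\|^2$, and the minimizer is $\mathrm{Prox}_\phi(x)$. The envelope is convex, $1$-smooth, and $G$-Lipschitz. Moreover, $y=\mathrm{Prox}_\phi(x)$ if and only if $x-y\in\partial\phi(y)$, and in that case $\nabla\mathcal M\phi(x)=x-y$ (Bauschke and Combettes, 2011).

An algorithm has *depth $k$ and width $N$* if, after choosing $x_t$, it queries values and gradients of $\ell_t$ in $k$ successive batches of at most $N$ points each. It has no other access to $\ell_t$. Every choice may depend on all earlier answers and on random bits, with unlimited memory and computation. We assume $\mathbb E\|x_t\|<\infty$, so that the expected regret is well defined.

## 3. The Threshold

In this section, we state the main result. For $B,D>0$, define
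$$\mathcal R_T\triangleq\sup_d\ \inf_{\text{algorithms}}\ \sup_{\ell_1,\dots,\ell_T}\ \sup_{\|u\|\le D}\ \mathbb E[\mathrm{Regret}_T(u)].$$
The algorithms have depth $k$ and width $N$, and they know all the parameters. The losses are fixed in advance, are convex and $L$-smooth, and satisfy $\Gamma_T\le B$. On these sequences, implicit FTRL has regret at most $\frac\lambda2D^2+B$.

**Theorem 3.1.** *Let $N\ge2$, $B\ge\lambda D^2$, and $\varepsilon=\frac L{\tau_k\lambda}-1$. With the convention $1/0=\infty$, define*
$$\Phi\triangleq\begin{cases}\min\{1/|\varepsilon|,\ T^{1/3}\},&\varepsilon\le0,\\ \max\{T^{1/3},\ \sqrt{\varepsilon T}\},&\varepsilon\ge0.\end{cases}$$
*Then, uniformly over $T\ge1$ and $\varepsilon\in(-1,1]$,*
$$\mathcal R_T=\Theta_k\big(D\sqrt{\lambda B}\;\Phi\big).$$
*For fixed parameters with $\varepsilon>1$, we have $\mathcal R_T=\Theta(\sqrt T)$. The lower bounds hold even when the losses are required to be $O_k(\sqrt{\lambda B})$-Lipschitz.*

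So, the transition takes place in a window of width $T^{-1/3}$ around $\varepsilon=0$, and parallel queries do not move it. We also obtain a statement that needs no bound on the comparator or on $\Gamma_T$.

**Corollary 3.2.** *There is a constant $C$ for which $k$ gradients per round suffice to guarantee*
$$\mathbb E[\mathrm{Regret}_T(u)]\le\tfrac\lambda2\|u\|^2+C\,\Gamma_T$$
*for all $d,T,u$ and all convex $L$-smooth losses if and only if $L<\tau_k\lambda$. As $\varepsilon\uparrow0$, the best $C$ is $\Theta_k(\varepsilon^{-2})$.*

The upper bounds are proved in Sections 4 and 5, and the lower bounds in Section 6.

### 3.1. Comparison with Two-step Updates

The two-step update of Chen and Orabona is $z_t=\nabla\ell_t(x_t-g_t/\lambda)$. Their Theorem 5.1 gives $H_t(z_t)\le H_t(g_t)$ when $L\le\lambda$. This condition alone does not give the implicit guarantee. Indeed, let $\ell_t(x)=\frac\lambda2(x-1)^2$ in every round. Then $z_t=0$, and the regret against $u=1$ is $\lambda T/2$, although $\Gamma_T\le\lambda/2$.

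For $k=2$, the update of the next section is
$$z_t=\frac{3-\sqrt5}2\,g_t+\frac{\sqrt5-1}2\,\nabla\ell_t\Big(x_t-\frac{\sqrt5-1}{4\lambda}\,g_t\Big).$$
It has the same cost and recovers the implicit guarantee whenever $L<(3+\sqrt5)\lambda$. By Corollary 3.2, no two-gradient algorithm has a larger range.

## 4. $k$-step Updates

The following algorithm has a single parameter $\lambda'$ and does not need to know $L$. Its first query is $w_1=x_t$.

> **Algorithm 1: $k$-step generalized implicit FTRL.** Set $x_1=0$. In round $t$:
>
> 1. Output $x_t$ and set $y_0=v_0=x_t$.
> 2. For $i=1,\dots,k$, set
> $$w_i=\frac{\tau_{i-1}y_{i-1}+\alpha_iv_{i-1}}{\tau_i},\qquad y_i=w_i-\frac{\nabla\ell_t(w_i)}{\tau\lambda'},\qquad v_i=v_{i-1}-\frac{\alpha_i\nabla\ell_t(w_i)}{\tau\lambda'} .$$
> 3. Set $z_t=\frac1\tau\sum_{i=1}^k\alpha_i\nabla\ell_t(w_i)$ and $x_{t+1}=x_t-z_t/\lambda'$.

First, we analyze a single round.

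**Lemma 4.1.** *Let $\mu\triangleq\tau\lambda'/L-1\ge0$. Then $H_t(z_t)\le H_t(g_t)$. Moreover, if $\mu>0$, then for every $p$, with $s=\nabla\ell_t(p)$,*
$$\|\lambda'(x_t-p)-z_t\|^2\le\|\lambda'(x_t-p)-s\|^2+\frac{\tau^2}\mu\|s\|^2-\frac\mu{\tau^2}\big(\|g_t\|-\|s\|\big)^2 .$$

*Proof.* Both claims are invariant under multiplying $\ell_t,L,\lambda'$ by a common factor. So, assume $\lambda'=1/\tau$ and drop the index $t$. Write $a^+=a-\nabla\ell(a)$ and $F(a)=\ell(a)-\frac12\|\nabla\ell(a)\|^2$. Since $1/L=1+\mu$, inequality (1) becomes
$$F(a)\ge F(b)+\langle\nabla\ell(b),a^+-b^+\rangle+\tfrac\mu2\|\nabla\ell(a)-\nabla\ell(b)\|^2. \tag{3}$$
Let $\hat g_i=\nabla\ell(w_i)$ and $\hat z_j=(x-v_j)/\tau_j$. Then $y_i=w_i^+$, $\hat g_1=g$, and $\hat z_k=z$. We claim that
$$\sum_{i=1}^j\alpha_i\big[F(w_i)+\langle\hat g_i,x-y_i\rangle\big]\ge\tau_jF(w_j)+\tfrac12\|x-v_j\|^2. \tag{4}$$
Both sides vanish for $j=0$, where $\tau_0=0$. Since $\alpha_j^2=2\tau_j$, passing from $j-1$ to $j$ changes their difference by
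$$\tau_{j-1}\big(F(w_{j-1})-F(w_j)\big)+\alpha_j\langle\hat g_j,v_{j-1}-y_j\rangle-\tau_j\|\hat g_j\|^2 .$$
By (3), this is at least $\tau_j\langle\hat g_j,w_j-y_j\rangle-\tau_j\|\hat g_j\|^2=0$, proving (4).

Now, average (3) over the pairs $(a,b)=(p,w_i)$, $i\le j$, with weights $\alpha_i/\tau_j$. Using (4) and $\alpha_1=2$, we get
$$F(p)\ge F(w_j)+\tfrac{\tau_j}2\|\hat z_j\|^2+\langle\hat z_j,p^+-x\rangle+\tfrac\mu{\tau_j}\|g-s\|^2. \tag{5}$$
Adding $F(w_j)\ge F(p)+\langle s,y_j-p^+\rangle$ gives
$$\tfrac{\tau_j}2\|\hat z_j\|^2+\tfrac\mu{\tau_j}\|g-s\|^2\le\langle\hat z_j-s,x-p+s\rangle+\langle s,x-y_j\rangle. \tag{6}$$

Next, let $Z=\max_{j\le k}\|\hat z_j\|$. The updates imply
$$\tau_j(x-y_j)=\tau_{j-1}(x-y_{j-1})+\tfrac{\alpha_j}2\big[(x-v_{j-1})+(x-v_j)\big].$$
The last term has norm at most $\frac Z2(\tau_j^2-\tau_{j-1}^2)$, so $\|x-y_j\|\le\tau_jZ/2$. Applying (6) with $p=x$ and an index $j$ attaining $Z$, we obtain
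$$\tfrac{\tau_j}2Z(Z-\|g\|)\le\|g\|(Z-\|g\|).$$
Since $\tau_j\ge2$, this rules out $Z>\|g\|$. Hence,
$$\|z\|\le\|g\|,\qquad\|x-y_k\|\le\tfrac\tau2\|g\|. \tag{7}$$

For the first claim, (3) and (7) give $F(w_k)\ge\ell(x)-\frac{\tau-1}2\|g\|^2$. Insert this in (5) with $j=k$, and use $\frac12\|s\|^2-\langle z,s\rangle\ge-\frac12\|z\|^2$. For every $p$, we get
$$\ell(p)\ge\ell(x)+\langle z,p-x\rangle-\tfrac{\tau-1}2\big(\|g\|^2-\|z\|^2\big).$$
Thus $\ell^\star(z)\le\langle z,x\rangle-\ell(x)+\frac{\tau-1}2(\|g\|^2-\|z\|^2)$. Since $\ell^\star(g)=\langle g,x\rangle-\ell(x)$, it follows that $H(z)-H(g)\le\frac12(\|z\|^2-\|g\|^2)\le0$.

For the second claim, put $\beta=\|g\|-\|s\|$. Multiplying (6) for $j=k$ by $2\tau$ and using (7), we have
$$\|x-p-\tau z\|^2-\|x-p-\tau s\|^2\le(\tau^2+2\tau)\|s\|\beta-2\mu\beta^2\le\frac{\tau^4}\mu\|s\|^2-\mu\beta^2 .$$
The last step uses $2\tau\le\tau^2$ and Young's inequality. Dividing by $\tau^2$ finishes the proof. ∎

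We can now compare the gradients along the two trajectories.

**Theorem 4.2.** *If $\lambda'\ge\lambda$ and $\mu>0$, then Algorithm 1 satisfies*
$$\sum_{t=1}^T\|g_t\|^2\le2\lambda\Lambda^2\Gamma_T,\qquad\text{where }\ \Lambda\triangleq1+\frac{\tau^2}\mu+\tau\Big(\frac{\lambda'}\lambda-1\Big)\sqrt{\frac T\mu}.$$
*In particular, if $L<\tau\lambda$ and $\lambda'=\lambda$, then for all $T$ and $u$,*
$$\mathrm{Regret}_T(u)\le\frac\lambda2\|u\|^2+\Big(1+\frac{\tau^2L}{\tau\lambda-L}\Big)^2\Gamma_T .$$

*Proof.* Let $\beta_t=\|g_t\|-\|s_t\|$ and $S^2=\sum_t\|s_t\|^2$. Define $E_t\ge0$ by
$$E_t^2=\lambda'^2\|x_t-p_t\|^2+\frac\mu{\tau^2}\sum_{i<t}\beta_i^2+\frac{\tau^2}\mu\sum_{i=t}^T\|s_i\|^2 .$$
Apply Lemma 4.1 with $p=p_{t+1}$. The two vectors appearing there are $\lambda'(x_{t+1}-p_{t+1})$ and $\lambda'(x_t-p_t)+(\lambda'/\lambda-1)s_t$. Since $\lambda'\|x_t-p_t\|\le E_t$, we get
$$E_{t+1}\le E_t+(\lambda'/\lambda-1)\|s_t\|.$$
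Summing over $t$ yields
$$\frac{\sqrt\mu}\tau\Big(\sum_t\beta_t^2\Big)^{1/2}\le E_{T+1}\le\frac\tau{\sqrt\mu}S+\Big(\frac{\lambda'}\lambda-1\Big)\sqrt T\,S .$$
By the triangle inequality, $(\sum_t\|g_t\|^2)^{1/2}\le\Lambda S$, and (2) gives the first bound. The second follows from Lemma 4.1 and Theorem 2.1. ∎

## 5. Going Beyond the Threshold

Near and above the threshold, we run Algorithm 1 with a larger $\lambda'$. Its regret bound is then quadratic in $\Lambda$. To make the dependence linear, we shrink its iterates and add those of a second learner, in the spirit of Cutkosky (2019). This costs one more query in the first batch.

**Lemma 5.1.** *Suppose that $L\le\tau\lambda'$ and that the iterates $x_t$ of Algorithm 1 satisfy $\sum_t\|g_t\|^2\le W^2$. Set $\omega=\min\{1,LD/W\}$ and $o_1=0$. Play $\bar x_t=\omega x_t+o_t$, and update $o_{t+1}=o_t-\frac\omega{2L}\nabla\ell_t(\bar x_t)$. Then the regret against any $\|u\|\le D$ is at most*
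$$\big(\tfrac{\lambda'}2+L\big)D^2+\tfrac{\tau+3}2DW .$$

*Proof.* Let $\bar g_t=\nabla\ell_t(\bar x_t)$. Compare $\ell_t(\bar x_t)$ with $\ell_t(u)$ by convexity, and with $\ell_t(x_t)$ by (1). Averaging with weights $1-\omega$ and $\omega$ gives
$$\ell_t(\bar x_t)-\ell_t(u)\le\omega\big(\ell_t(x_t)-\ell_t(u)\big)+\langle\bar g_t,o_t-(1-\omega)u\rangle-\tfrac\omega{2L}\|\bar g_t-g_t\|^2 .$$
By Theorem 2.1 for linear losses, the inner products sum to at most $\frac{LD^2}\omega+\frac\omega{4L}\sum_t\|\bar g_t\|^2$. Use $\|\bar g_t\|^2\le2\|\bar g_t-g_t\|^2+2\|g_t\|^2$, and apply Theorem 2.1 to $x_t$. The regret is then at most
$$\frac{\lambda'D^2}2+\frac{\omega W^2}{2\lambda'}+\frac{LD^2}\omega+\frac{\omega W^2}{2L}.$$
Substituting $\omega$ and using $1/\lambda'\le\tau/L$ gives the result. ∎

*Proof of the upper bound in Theorem 3.1.* Let $\varepsilon\le1$. If $\varepsilon\le-T^{-1/3}$, take $\lambda'=\lambda$, so that $\mu\ge|\varepsilon|=1/\Phi$. Otherwise, let $m=\max\{\varepsilon,T^{-1/3}\}\le1$ and take $\lambda'=(1+3m)\lambda$. Then $\mu\ge m$ and $\Phi=\sqrt{mT}\ge1/m$.

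In both cases, $\Lambda\le(1+\tau^2+3\tau)\Phi$. Apply Lemma 5.1 with $W=\Lambda\sqrt{2\lambda B}$. The bound follows from $\lambda'\le4\lambda$, $L\le2\tau\lambda$, $\Phi\ge1$, and $\lambda D^2\le D\sqrt{\lambda B}$.

For $\varepsilon>1$, take $\lambda'=2L/\tau$. Then $\mu=1$ and $\Lambda=O(\sqrt T)$, and Lemma 5.1 applies again. ∎

## 6. Lower Bound

Until the final rescaling, we set $L=1$ and write $\eta=1/\lambda=(1+\varepsilon)\tau$, with $\varepsilon\le1$.

The idea is to keep part of the implicit iterate in coordinates that the learner has not seen. Each loss exposes a piece of this reserve, of squared length about $A^2$. In exchange, it conceals an affine function of height $A^2/(2\tau)$ from $k$ batches of queries. The implicit step reaches this function and adds about $2\eta\cdot A^2/(2\tau)$ to the squared length of the reserve. So, the reserve grows when $\eta>\tau$. When $\eta=\tau$, a lower-order term still lets it grow as $t^{2/3}$.

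We need the following coefficients. The proof is in Appendix A.

**Lemma 6.1.** *For every $\tau'>\tau$, there are $c_i,r_i\in(0,1]$, $i\le k$, such that, with $h_i=c_ir_i$ and $h_{k+1}=1/(2\tau')$,*
$$\sum_ir_i^2=1,\qquad\sum_i\frac{r_i}{c_i}=\tau',\qquad2\tau'r_k^2\ge4,\qquad h_{i+1}<h_i-c_i^2\quad(i\le k).$$

**The length of the reserve.** Assume for now that $\Phi\ge48\tau^3$. Then $T\ge2$ and $\eta-\tau\ge-\tau/\Phi\ge-\frac14$. Put $\bar R=(\Phi/(4\tau))^2\ge144\tau^4$. We have
$$\frac{2\bar R}{T-1}\le\frac{\Phi^2}{16T}<2(\eta-\tau)+\bar R^{-1/2}.$$
Indeed, if $\Phi\le T^{1/3}$, the middle term is at most $1/(16\Phi)$, while the right side is at least $2\tau/\Phi$. Otherwise, the middle term equals $\varepsilon/16<2\varepsilon\tau$.

Fix $\tau'\in(\tau,\tau+\frac14]$ so that the strict inequality still holds with $\eta-\tau'$ in place of $\eta-\tau$, and apply Lemma 6.1. Note that $1+\eta-\tau'\ge\frac12$. Let $R_2,\dots,R_{T+1}$ be the arithmetic progression from $144\tau^4$ to $\bar R$. Then
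$$R_{t+1}^2-R_t^2\le\frac{2\bar RR_{t+1}}{T-1}\le2(\eta-\tau')R_{t+1}+\sqrt{R_{t+1}}. \tag{8}$$

**The direction of the reserve.** We use $n=kT+1$ coordinate vectors: $e_{t,i}$ for $t\le T$ and $i\le k$, and a last one, $e_{T+1,1}$. Let $b_t=\sum_ir_ie_{t,i}$ and $f_{T+1}=e_{T+1,1}$. For $t=T,\dots,2$, we choose $A_t>0$ and a unit vector $f_t$ such that
$$A_t^2h_{k+1}\ge A_tr_k+R_{t+1}+1, \tag{9}$$
$$R_tf_t=A_tb_t-(1+\eta)e_{t,k}+(R_{t+1}-\eta)f_{t+1}. \tag{10}$$

To see that this is possible, write $R=R_{t+1}$ and let $A>0$ give equality in (9). Then $A^2\ge2\tau'R$, so $Ar_k\ge2\sqrt R$. For this $A$, the right side of (10) has squared norm
$$R^2-2(\eta-\tau')R-2(1+\eta-\tau')Ar_k+\big[2\tau'+(1+\eta)^2+\eta^2\big].$$
The bracket is at most $12\tau^2\le\sqrt R$. Hence, the expression is at most $R^2-2(\eta-\tau')R-\sqrt R$, which is at most $R_t^2$ by (8). Now increase $A$ until the norm equals $R_t$. This preserves (9).

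Since $A_tr_k\ge1+\eta$ and $R\ge\eta$, all coordinates of $f_t$ are nonnegative. Also, (10) and $R_t\le R$ give $A_t\le1+\eta+\sqrt{2\eta\bar R}=O_k(\Phi)$.

**The losses.** For the first round, set
$$M=\frac{(1+\eta)R_2}\eta,\qquad q_1=\frac{Mf_2}{1+\eta-\tau'},\qquad A_1=\sqrt{2\tau'M\|q_1\|},\qquad m_1=-A_1b_1-Mf_2 .$$
All of these have size $O_k(1)$. For $t\ge2$, set
$$q_t=e_{t,k}+f_{t+1},\qquad m_t=p_t-(1+\eta)q_t,$$
where $p_t$ is the implicit iterate produced by the earlier losses. Finally, let $\ell_t=\mathcal M\phi_t$, where
$$\phi_t(x)=\max\big\{A_tc_1\langle e_{t,1},x-m_t\rangle,\ \dots,\ A_tc_k\langle e_{t,k},x-m_t\rangle,\ \langle q_t,x-m_t\rangle\big\}.$$
The slopes of these $k+1$ affine pieces have nonnegative coordinates and norm at most some $G=O_k(\Phi)$.

**Lemma 6.2.** *At the origin, piece $i\le k$ of $\phi_t$ equals $A_t^2h_i$, and the last piece lies in $[0,A_t^2h_{k+1}]$. Moreover, with $\Delta\triangleq\sum_t(\ell_t(0)-\ell_t(p_{T+1}))$,*
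$$\Gamma_T=O_k(T),\qquad\Delta\ge T\bar R/4,\qquad\|p_{T+1}\|^2\le2\Delta/\lambda .$$

*Proof.* All pieces vanish at $m_t$, so $\partial\phi_t(m_t)$ is the convex hull of their slopes. This set contains $s=(p_t-m_t)/(1+\eta)$. Indeed, $s=q_t$ for $t\ge2$, and for $t=1$ we have the convex combination
$$s=\sum_{i=1}^k\frac{r_i/c_i}{1+\eta}\,A_1c_ie_{1,i}+\frac{1+\eta-\tau'}{1+\eta}\,q_1 .$$
Therefore $\nabla\ell_t(m_t+s)=s$. Since $m_t+s=p_t-\eta s$, we conclude that
$$s_t=s,\qquad p_{t+1}=m_t+s_t,\qquad\ell_t(p_{t+1})=\tfrac12\|s_t\|^2 .$$

For $t\ge2$, the restriction of $p_t$ to the coordinates with first index at least $t$ is $-R_tf_t$. For $t=2$, this follows from $p_2=\frac\eta{1+\eta}m_1$, and (10) gives the induction step. The same restriction of $m_t$ is then $-A_tb_t-(R_{t+1}+1)f_{t+1}$.

This gives the values of the first $k$ pieces at the origin. The last piece has value $A_tr_k+R_{t+1}+1$, which is bounded by (9). For $t=1$, the values follow directly from the definitions of $m_1$ and $A_1$.

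The $t$-th term of $\Gamma_T$ is at most $\ell_t(p_t)\le\frac12\|p_t-m_t\|^2=O_k(1)$.

Each $\ell_t$ is nondecreasing in every coordinate, and each coordinate of $p_t$ is nonincreasing in $t$. So, $\ell_t(p_{T+1})\le\ell_t(p_{t+1})$. By convexity,
$$\ell_t(0)-\ell_t(p_{t+1})\ge-\langle s_t,p_{t+1}\rangle\ge\tfrac\lambda2\big(\|p_{t+1}\|^2-\|p_t\|^2\big).$$
Summing gives the bound on $\|p_{T+1}\|$. The same inequality shows that the first term of $\Delta$ is nonnegative.

For $t\ge2$, we have $\ell_t(p_{t+1})=1$. Comparing $\ell_t$ with the envelope of its first piece gives
$$\ell_t(0)\ge A_t^2\big(h_1-\tfrac12c_1^2\big)\ge A_t^2h_{k+1}\ge R_{t+1}+1.$$
Hence $\Delta\ge\sum_{t=2}^TR_{t+1}\ge T\bar R/4$. ∎

Next, we hide the coordinates in a larger space, so that the learner does essentially no better than playing the origin. The proof is in Appendix B.

**Lemma 6.3.** *For every $N$ and $\delta>0$, there is a dimension $d$ with the following property. For every algorithm of depth $k$ and width $N$, there are convex, $1$-smooth, $2G$-Lipschitz losses $\tilde\ell_t$ on $\mathbb R^d$ that have the same $\Gamma_T$, $\Delta$, and $\|p_{T+1}\|$ as above and satisfy*
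$$\mathbb E\sum_t\tilde\ell_t(x_t)\ge\sum_t\tilde\ell_t(0)-\delta .$$

*Proof of the lower bound in Theorem 3.1.* Suppose first that $\Phi\ge48\tau^3$. Let $K=O_k(1)$ satisfy $\Gamma_T\le KT$ in Lemma 6.2, and put $a=B/(KT)$. We return to the original scale by using the losses $a\,\tilde\ell_t(x\sqrt{L/a})$, where Lemma 6.3 is applied to the correspondingly rescaled algorithm.

These losses are $L$-smooth. They are $O_k(\sqrt{\lambda B})$-Lipschitz because $\Phi\le\sqrt T$. With $\lambda=L/\eta$, they satisfy
$$\Gamma_T\le B,\qquad\Delta=\Omega_k(B\Phi^2),\qquad\|p_{T+1}\|^2\le2\Delta/\lambda .$$
By convexity, for every $\kappa\in[0,1]$,
$$\mathbb E[\mathrm{Regret}_T(\kappa p_{T+1})]\ge\kappa\Delta-a\delta. \tag{11}$$
Take $\kappa=\min\{1,D/\|p_{T+1}\|\}$ and let $\delta\to0$. Since $B\ge\lambda D^2$, we obtain
$$\mathcal R_T\ge\min\big\{\Delta,\ D\sqrt{\lambda\Delta/2}\big\}=\Omega_k\big(D\sqrt{\lambda B}\,\Phi\big).$$

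If $\Phi<48\tau^3$, take $d=1$, $\ell_1(x)=\pm\sqrt{2\lambda B}\,x$, and zero losses afterwards. Then $\Gamma_T=B$, and one of the two signs forces expected regret at least $D\sqrt{2\lambda B}$.

Finally, the case $\varepsilon>1$ follows from $\varepsilon=1$, because the class of losses grows with $L$. ∎

*Proof of Corollary 3.2.* Theorem 4.2 gives sufficiency, with $C=O_k(\varepsilon^{-2})$. Theorem 3.1 gives necessity. For small negative $\varepsilon$, take $T\ge|\varepsilon|^{-3}$ and $\kappa=\frac12$ in (11). Since $\frac\lambda2\|p_{T+1}/2\|^2\le\Delta/4$, we must have $CB\ge\Delta/4=\Omega_k(B\varepsilon^{-2})$. ∎

## 7. Conclusion and Future Work

We have shown that recovering the guarantee of implicit FTRL takes about $\sqrt{2L/\lambda}$ sequential gradients per round. The exact number is the least $k$ with $\tau_k>L/\lambda$. This number is attained within generalized implicit FTRL, so leaving that framework cannot improve the threshold.

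Our lower bound uses a dimension that grows with $T$, a cap on the depth in every round, and no access to past losses. It would be interesting to relax each of these conditions. We also leave open the threshold for other regularizers, the best dependence of the multiplicative constants on $k$, and whether width one suffices at the critical point.

## References

- H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.
- N. Campolongo and F. Orabona. Temporal variability in implicit online learning. *NeurIPS*, 2020.
- K. Chen and F. Orabona. Generalized implicit follow-the-regularized-leader. *ICML*, 2023.
- A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.
- J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.
- R. Dixit, A. S. Bedi, R. Tripathi, and K. Rajawat. Online learning with inexact proximal online gradient descent algorithms. *IEEE Trans. Signal Processing*, 2019.
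- Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.
- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Programming*, 2014.
- A. Eftekhari, B. Vandereycken, G. Vilmart, and K. C. Zygalakis. Explicit stabilised gradient descent for faster strongly convex optimisation. *BIT*, 2021.
- B. Grimmer and A. L. Wang. Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875, 2026.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Programming*, 2016.
- J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.
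- B. Kulis and P. L. Bartlett. Implicit online learning. *ICML*, 2010.
- H. B. McMahan. A unified view of regularized dual averaging and mirror descent with implicit updates. arXiv:1009.3240, 2010.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- A. Saha, P. Jain, and A. Tewari. The interplay between stability and regret in online learning. arXiv:1211.6158, 2012.
- J. M. Sanz-Serna and K. C. Zygalakis. Contractivity of Runge–Kutta methods for convex gradient systems. *SIAM J. Numer. Anal.*, 2020.

## Appendix A. Proof of Lemma 6.1

Set $\zeta_{k+1}=1/\alpha_k^2$ and, for $i=k,\dots,1$,
$$\zeta_i=\frac{\alpha_i}{\alpha_i-1}\zeta_{i+1},\qquad r_i=\sqrt{\alpha_i\zeta_i},\qquad c_i=\frac\tau{\tau'}\cdot\frac{r_i}{\alpha_i}.$$
Since $\alpha_{i-1}^2=\alpha_i^2-2\alpha_i$, we have $r_i^2=\alpha_i^2\zeta_{i+1}-\alpha_{i-1}^2\zeta_i$. These terms telescope to $1$, which also shows that $c_i\le r_i\le1$. Next,
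$$\sum_i\frac{r_i}{c_i}=\frac{\tau'}\tau\sum_i\alpha_i=\tau',\qquad 2\tau'r_k^2\ge\alpha_k^2r_k^2=\frac{\alpha_k^2}{\alpha_k-1}\ge4.$$
Finally, $h_i=\frac\tau{\tau'}\zeta_i$ for all $i\le k+1$, so
$$h_i-h_{i+1}=\frac\tau{\tau'}\cdot\frac{\zeta_i}{\alpha_i}>\Big(\frac\tau{\tau'}\Big)^2\frac{\zeta_i}{\alpha_i}=c_i^2. \qquad∎$$

## Appendix B. Proof of Lemma 6.3

We use a locality property of envelopes. If two convex functions $\phi\le\tilde\phi$ agree at $\mathrm{Prox}_\phi(x)$, then they have the same proximal point at $x$. Their envelopes therefore have the same value and gradient at $x$.

**The embedding.** Order the $n$ labels $(t,i)$ lexicographically, and assign them to distinct, uniformly random coordinates of $\mathbb R^d$. Put
$$I=\max_tA_t^2h_1,\qquad\rho_0=G+\max_t\|p_t\|,\qquad\rho=3\rho_0+I/G+2G,$$
and define $\chi(y)=2G\|y\|-3G\rho_0$. By Lemma 6.2, every affine piece lies between $-G\|y\|$ and $I+G\|y\|$. Hence, $\chi$ is below all pieces when $\|y\|\le\rho_0$. When $\|y\|\ge\rho-2G$, it is above all pieces and at least $I$.

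Let $\tilde\ell_t=\mathcal M\max\{\phi_t,\chi\}$. These losses are convex, $1$-smooth, and $2G$-Lipschitz. By locality, $\tilde\ell_t$ and $\ell_t$ have the same values and gradients at $p_1=0,p_2,\dots,p_{T+1}$. So, the implicit iterates, $\Gamma_T$, and $\Delta$ are unchanged.

**Good queries.** By Lemma 6.1, we can choose $\xi>0$, independent of $d$, such that
$$G(1+\sqrt n)\,\xi\le A_t^2(h_i-c_i^2-h_{i+1})\quad\text{for all }t,i.$$
Treat $x_t$ as an additional member of the first batch of round $t$. Call a point $x$ in batch $i$ of round $t$ *good* if either $\|x\|>\rho$, or all its coordinates with labels at least $(t,i)$ have absolute value at most $\xi$.

Let $\phi_{t,i}$ be the maximum of $\chi$ and the first $i$ pieces of $\phi_t$. We claim that $\mathcal M\phi_{t,i}$ and $\tilde\ell_t$ have the same value and gradient at every good point $x$. Put $y=\mathrm{Prox}_{\phi_{t,i}}(x)$. By locality, it suffices to show that no omitted piece exceeds $\phi_{t,i}$ at $y$.

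If $\|x\|>\rho$, then $\|y\|\ge\rho-2G$, and $\chi$ dominates all pieces. Otherwise, use $x-y\in\partial\phi_{t,i}(y)$. Since $\chi$ is inactive at the origin, this gives
$$(1+\vartheta)\,y=x-\sum_{j\le i}\beta_jA_tc_je_{t,j}$$
for some $\vartheta\ge0$ and $\beta_j\in[0,1]$. Thus, every coordinate of $y$ with label at least $(t,i)$ is at most $\xi$, and coordinate $(t,i)$ is at least $-\xi-A_tc_i$.

It follows that piece $i$ is at least $A_t^2(h_i-c_i^2)-G\xi$ at $y$. The omitted pieces have nonnegative slopes supported on labels at least $(t,i)$, so they are at most $A_t^2h_{i+1}+G\sqrt n\,\xi$. The choice of $\xi$ proves the claim.

**All queries are likely to be good.** Simulate the algorithm, answering batch $i$ of round $t$ with $\mathcal M\phi_{t,i}$. The points of this batch depend only on the algorithm's random bits and on the positions of the labels before $(t,i)$. Conditionally on these, each remaining label is uniform over at least $d-n$ coordinates.

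A point of norm at most $\rho$ has at most $\rho^2/\xi^2$ coordinates that exceed $\xi$ in absolute value. By a union bound, all simulated points are good except with probability at most
$$\pi_d=\frac{T(kN+1)\,n\,\rho^2}{\xi^2(d-n)} .$$
When they are all good, induction over the batches shows that the simulated run is the true run.

**The learner's loss.** At $y=-A_tc_1e_{t,1}$, the first piece of $\phi_t$ equals $A_t^2(h_1-c_1^2)$, and all other pieces are at most $A_t^2h_2$. Therefore
$$\tilde\ell_t(0)=\ell_t(0)\le A_t^2\big(h_1-\tfrac12c_1^2\big)\le I.$$
Suppose $x_t$ is good. If $\|x_t\|>\rho$, its proximal point has norm at least $\rho-2G$, so $\tilde\ell_t(x_t)\ge I$. Otherwise, comparison with the envelope of the first piece gives $\tilde\ell_t(x_t)\ge A_t^2(h_1-\frac12c_1^2)-G\xi$. In both cases, $\tilde\ell_t(x_t)\ge\tilde\ell_t(0)-G\xi$.

We also have $\tilde\ell_t\ge-3G\rho_0$ everywhere. Hence, averaging over the assignment and the random bits,
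$$\mathbb E\sum_t\big(\tilde\ell_t(x_t)-\tilde\ell_t(0)\big)\ge-TG\xi-\pi_d\,T(I+3G\rho_0).$$
Choose $\xi$ small enough, and then $d$ large enough, that the right side is at least $-\delta$. Some fixed assignment attains at least this average, and it gives the required losses. ∎
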